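\documentclass{article}
\usepackage[letterpaper,top=2cm,bottom=2cm,left=3cm,right=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\avg}{avg}

\title{On the sine waves that $k$-means finds in noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Keogh and Lin observed that clustering sliding windows tends to return sine waves, whatever the timeseries.
We prove that this happens at the exact $k$-means optimum for every stationary short-memory timeseries, including white noise: when $k=3$ and the window is a small fixed fraction of the timeseries, the centroids are nearly three copies of one sine wave, a third of a period apart.
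For every $k$, and for windows of size $m/\log m\ll w\ll m$ in a timeseries of length $m$, we determine the asymptotic optimal value and show that the centroids are nearly sums of few sine waves.
\end{abstract}

\section{Introduction}

A popular way to look for recurring shapes in a timeseries $x(0),\ldots,x(m-1)$ is to cut out all of its windows
\[
x_s=\left[\begin{array}{cccc}x(s)&x(s+1)&\cdots&x(s+w-1)\end{array}\right],
\qquad s=0,\ldots,m-w,
\]
and hand them to $k$-means.
One hopes that the centroids will display the shapes.
Keogh and Lin~\cite{KL} found that they tend to be sine waves instead, almost regardless of the input, and they concluded that the procedure is meaningless.

Where do the sine waves come from?
Id\'e~\cite{Ide} explained them through a spectral relaxation of $k$-means, and Fujimaki, Hirose and Nakata~\cite{FHN} analyzed the problem in the frequency domain.
Alexeev, Luo, Mixon and Zhang~\cite{ALMZ} proved that spectral clustering with $k=3$ has nearly sinusoidal centroids if the timeseries is a sine wave of period $w$ plus a small error.
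They asked what can be said for larger $k$, and whether cyclic symmetry accounts for the meaninglessness.
To our knowledge, no earlier theorem produces sine waves from $k$-means itself when the input has no preferred frequency.

This paper gives such a theorem.
Once $w$ is much larger than $m/\log m$, the optimal clustering of any short-memory timeseries is governed by chance peaks in its Fourier transform.
For $k\in\{2,3\}$ and a small fixed ratio $w/m$, the centroids are nearly sine waves of one frequency with equally spaced phases.
For larger $k$, they are nearly sums of few sine waves, and three clusters hold almost every window.
Section~2 states these results, and Sections~3--6 prove them.
Section~7 shows that there are many unrelated near-optimal clusterings and that the scale $m/\log m$ cannot be lowered.
Section~8 lists what remains open.

The closest work in probability concerns the top singular value of a random Toeplitz matrix with independent diagonals, which Sen and Vir\'ag~\cite{SV} and Onatski~\cite{Ona} determined asymptotically.
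We borrow from~\cite{SV} the idea of splitting the spectrum into short blocks.
The new difficulty is that we optimize over partitions, and the indicator of a cluster may involve many peaks at once.

We write $[p]=\{0,\ldots,p-1\}$ and $n=m-w+1$.
Unmarked norms are Euclidean, $a\ll b$ means $a=o(b)$, and ``whp'' means with probability tending to $1$ as $m\to\infty$.
Implicit constants may depend on $k$ and on the law of $x$.
A \textit{sinusoid} is a vector of the form $(a\cos(\theta t+\psi))_{t\in[w]}$.

\section{Large windows of noise have sinusoidal centroids}

Suppose $x(t)=\cos\theta t$ with $\theta/\pi$ irrational.
Long windows of $x$ lie close to a circle, and cutting this circle into three equal arcs gives three sinusoidal centroids, a third of a period apart.
Now suppose $x$ is Gaussian white noise.
Each window has a rotation-invariant distribution, so sinusoids appear to have no special role.
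We will see that the picture is nevertheless the same.

Let $(\varepsilon_t)_{t\in\mathbb{Z}}$ be iid, and let $x(t)=\Phi(\varepsilon_t,\varepsilon_{t-1},\ldots)$ be real with finite fourth moment and positive variance.
Since $k$-means commutes with translation, we take $\E x(t)=0$.
Then $x=\sum_{l\geq0}d_l$, where
\[
d_l(t):=\E[x(t)\mid\varepsilon_{t-l},\ldots,\varepsilon_t]-\E[x(t)\mid\varepsilon_{t-l+1},\ldots,\varepsilon_t].
\]
In the spirit of Wu~\cite{Wu}, we say $x$ has \textit{short memory} if
\[
\|x\|_*:=\sum_{l\geq0}\|d_l(0)\|_{L^4}\sqrt{\log(l+2)}<\infty.
\]
Subject to the moment condition, this includes iid sequences, causal ARMA processes, and iid noise plus copies of a few fixed shapes, each starting at each time independently with a fixed probability.
The spectral density $f(\theta):=\sum_h\E[x(0)x(h)]e^{\ii h\theta}$ is continuous, and $\sqrt{f}\lesssim\|x\|_*$ since each $d_l$ is an uncorrelated sequence.

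A partition $C_1\sqcup\cdots\sqcup C_k=[n]$ with centroids $\mu_i$ has $k$-means cost $\sum_s\|x_s\|^2-\Gamma(C)$, where
\[
\Gamma(C):=\sum_{i=1}^k|C_i|\,\|\mu_i\|^2.
\]
Let $\Gamma^\star$ be the maximum of $\Gamma$.
Given a sequence $\eta_m\to0$, call $C$ \textit{near-optimal} if $\Gamma(C)\geq(1-\eta_m)\Gamma^\star$.
Put $k':=\min\{k,3\}$ and
\[
W(p):=\sin^2\pi p,\qquad
\rho:=\max_{0<p\leq1}\frac{W(p)}{p}=2.276\ldots,\qquad
\tau_2:=4,\qquad
\tau_k:=\frac{27}{4}+(k-3)\rho\quad(k\geq3).
\]

\begin{theorem}\label{thm.all}
Fix $k\geq2$ and a short-memory timeseries $x$, and suppose $m/\log m\ll w\ll m$.
Then whp, every near-optimal partition has these properties:
\begin{itemize}
\item[(a)] $\Gamma(C)=(1+o(1))\,\frac{2\tau_k}{\pi^2}\,\|f\|_\infty\,w\log m$.
\item[(b)] Exactly $k'$ clusters have size $(1+o(1))n/k'$, and the others have size $o(n)$.
\item[(c)] There is a set of $o(m/w)$ frequencies such that each $\mu_i$ is within $o(\|\mu_i\|)$ of a sum of sinusoids with these frequencies.
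\end{itemize}
\end{theorem}

\begin{theorem}\label{thm.one}
Fix $k\in\{2,3\}$, a short-memory timeseries $x$, and $\eta>0$.
There exists $\alpha_0>0$ such that if $w/m$ has a limit in $(0,\alpha_0)$, then whp, the centroids of every optimal partition can be labeled so that
\[
\Big\|\mu_i-a\cos\Big(\theta\,\cdot\,+\psi+\frac{2\pi i}{k}\Big)\Big\|\leq\eta\|\mu_i\|
\quad(i=1,\ldots,k),
\qquad
a:=\frac{2k}{\pi}\sin\frac{\pi}{k}\,\sqrt{\frac{\|f\|_\infty\log m}{m}},
\]
for some $\theta$ and $\psi$ with $w\sin\theta\geq1/\eta$.
\end{theorem}

The law of $x$ enters these conclusions only through the scale $\|f\|_\infty$.
In particular, planted shapes are not recovered.
The number of frequencies in Theorem~\ref{thm.all}(c) is always $o(\log m)$.
By a diagonal argument, when $w/m$ tends to a small enough $\alpha>0$, at most $\eta/\alpha$ frequencies suffice to approximate optimal centroids with relative error $\eta$.

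\section{Noise is loud only where it is hard to guess}

For Gaussian white noise, the squared normalized Fourier coefficients are essentially independent exponential variables.
The best two frequencies have total energy about $2\log m$.
The best pair of the form $(h,3h)$ only has about $\log m$, because there are only $m$ such pairs.
This section extends that accounting to large sets of frequencies and to general $x$.

From now on, we rescale so that $\|f\|_\infty=1$.
In Sections~3--6, we assume $m/\log m\ll w\leq m/10$.
Choose integers $K\to\infty$ with $K^4m/w=o(\log m)$, and put
\[
R:=\lceil Km/w\rceil,\qquad D:=KR,\qquad\text{so that}\quad KD=o(\log m).
\]
Identify $[m]$ with $\mathbb{Z}_m$, and write $e_h(t):=e^{2\pi\ii ht/m}$ and $\hat g(h):=\frac1m\langle g,e_h\rangle$.
Let $\Pi_B$ be the orthogonal projection onto $\operatorname{span}\{e_h:h\in B\}$, and let $M(y)$ be the maximum of $\|\Pi_By\|$ over arcs $B$ of $D$ frequencies.
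Put
\[
(y\star u)(t):=\sum_sy(s+t)u(s),\qquad\|g\|_{[w]}^2:=\sum_{t\in[w]}|g(t)|^2.
\]
Thus $|C_i|\mu_i$ is the restriction of $x\star1_{C_i}$ to $[w]$.
The first lemma is a form of the large sieve.

\begin{lemma}\label{lem.sieve}
If the spectra of $g_1,g_2,\ldots$ have pairwise distances greater than $R$, then
\[
\Big\|\sum_jg_j\Big\|_{[w]}^2\leq\sum_j\|g_j\|_{[w]}^2+\frac wK\sum_j\|g_j\|_\infty^2.
\]
Also, $\|y\star u\|_{[w]}^2\lesssim wM(y)^2\|u\|^2$ for all real $y$ and $u$.
\end{lemma}

\begin{proof}
Every arc in $\mathbb{R}/\mathbb{Z}$ has a Selberg majorant, that is, a trigonometric polynomial of degree at most $R$ that dominates its indicator and whose integral is larger by $1/(R+1)$; see~\cite[Chapter~1]{Mon}.
This gives $\beta\geq1_{[w]}$ on $\mathbb{Z}_m$ with spectrum in $[-R,R]$ and $\sum_t\beta(t)\leq w+w/K$.
The cross terms in $\sum_t\beta|\sum_jg_j|^2$ vanish, which proves the first claim.
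For the second, cut $\mathbb{Z}_m$ into arcs $B$ with lengths in $[R,2R]$, and $3$-color them so that neighbors differ.
Apply the first claim to each color, using $\|(\Pi_By)\star u\|_\infty\leq\|\Pi_By\|\|\Pi_Bu\|$.
\end{proof}

A \textit{block} is an arc of $(K-1)R$ frequencies inside $[D,m/2-D]$.
A vector is \textit{sparse} if it has at most $m/\log^5m$ nonzero entries.
Below, $o(N)$ means $N$ times a quantity that depends only on $m$ and tends to $0$.

\begin{lemma}\label{lem.noise}
For $N\geq1$ and $0\leq\nu\leq N$, let $\mathcal{F}_{N,\nu}$ be a deterministic family of at most $m^{\nu+o(N)}$ sets, each consisting of $N$ disjoint blocks.
Then whp:
\begin{itemize}
\item[(a)] $M(x)^2\leq\sqrt K\log m$.
\item[(b)] $\|x\star u\|_{[w]}^2=o(w\log m)$ uniformly over sparse real unit vectors $u$.
\item[(c)] $\sum_{B\in\mathcal{A}}\|\Pi_Bx\|^2\leq(\nu+o(N))\log m$ for all $N$, $\nu$ and $\mathcal{A}\in\mathcal{F}_{N,\nu}$.
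\end{itemize}
\end{lemma}

\begin{proof}
We first show that, with an absolute constant and without normalizing $f$,
\begin{equation}\label{eq.M}
\E M(x)\lesssim\|x\|_*\sqrt{\log m}.
\end{equation}
Fix $l$, and write $d=d_l$ and $\delta=\|d(0)\|_{L^4}$.
As $t$ decreases, $d(t)$ is a martingale difference sequence for $\mathcal{G}_t=\sigma(\varepsilon_s:s\geq t-l)$.
Put $r(t):=d(t)^2+\E[d(t)^2\mid\mathcal{G}_{t+1}]$.
As in~\cite{BT}, the inequality $e^{a-a^2/2}\leq1+a+a^2/2$ gives
\[
\E\exp\Big(\langle d,z\rangle-\frac12\sum_tr(t)z(t)^2\Big)\leq1\qquad\text{for real }z.
\]
If $z$ is a unit vector with spectrum in an arc of $D$ frequencies, then $\sum_tr|z|^2\leq U:=\sum_{|h|<D}|\hat r(h)|$.
A union bound over the $m$ arcs, with a $\frac12$-net of size $5^{2D}$ for each, gives
\[
\mathbb{P}\big\{M(d)^2>CU_0(\log m+t),\ U\leq U_0\big\}\leq e^{-t}\qquad(U_0,t>0).
\]
Take $U_0=t^2\E U$, apply Markov's inequality to $U$, and integrate to get $\E M(d)\lesssim(\E U\log m)^{1/2}$.
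The sequence $r$ is stationary and $l$-dependent with $\|r(0)\|_{L^2}\leq2\delta^2$.
Hence $\E|\hat r(h)|\lesssim\delta^2\min\{1,\sqrt{(l+1)/m}\}$ for $h\neq0$.
Since $D\leq\log m$, treating $l\leq\sqrt m$ and $l>\sqrt m$ separately gives $\E U\lesssim\delta^2\log(l+2)$.
Summing over $l$ proves~\eqref{eq.M}, and with it (a).

Call $x$ \textit{simple} if $\Phi$ is bounded and depends only on its first $L$ arguments for some $L$.
Simple processes are dense in $\|\cdot\|_*$: keep finitely many $d_l$, then truncate and recenter.
Replacing $x$ with $x'$ changes $\sqrt f$ by $O(\|x-x'\|_*)$, the norm in (b) by $O(\sqrt w\,M(x-x'))$, and the square root of the sum in (c) by at most $\sqrt N\,M(x-x')$.
By~\eqref{eq.M}, we may therefore assume that $x$ is simple.

Within each residue class modulo $L$, the entries of $x$ are independent.
The inequalities of H\"older and Hoeffding give
\begin{equation}\label{eq.subg}
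\log\E e^{\langle x,z\rangle}\leq C\|z\|^2.
\end{equation}
Moreover, for each $\eta>0$ there are $c_\eta,C_\eta>0$ such that
\begin{equation}\label{eq.sharp}
\log\E e^{\langle x,z'+z''\rangle}\leq(\tfrac12+\eta)\|z'\|^2+C_\eta\|z''\|^2
\qquad\text{if }\|z'\|_\infty\leq c_\eta.
\end{equation}
To see this, cut time into runs of a large fixed length $L'$ separated by gaps of length $L$, placed so that the gaps carry at most a fraction $L/L'$ of $\|z'\|^2$.
The contributions of the runs to $\langle x,z'\rangle$ are independent and uniformly small, and their variances sum to at most $\|z'\|^2$ because $f\leq1$.
Apply H\"older with an exponent near $1$ on the runs, Taylor expand on each run, and use~\eqref{eq.subg} for the gaps and $z''$.

Next, Krahmer, Mendelson and Rauhut~\cite[Theorem~1.1]{KMR} proved the following for a vector $\epsilon$ of random signs.
If $m\geq Cs\log^2s\log^2m$, then with probability at least $1-m^{-\log m\log^2s}$, every unit vector $u$ with at most $s$ nonzero entries satisfies $\|\epsilon\star u\|^2\leq2m$.
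Symmetrization and contraction in each residue class now give $\E\sup_u\|x\star u\|\lesssim\sqrt m$ over sparse unit $u$.
So whp,
\begin{equation}\label{eq.rip}
\|x\star u\|^2\leq Km\qquad\text{for all sparse unit }u,
\end{equation}
which implies (b).

For (c), let $V$ be the space of real vectors with spectrum in the blocks of $\mathcal{A}$ and their negatives, and let $\Pi_V$ project onto it.
Then $\dim V\asymp ND$, and the sum in (c) equals $\frac12\|\Pi_Vx\|^2$.
By~\eqref{eq.subg} and a net, $\|\Pi_Vx\|^2\lesssim ND+t$ with probability at least $1-e^{-t}$.
This settles $N>m/\log^7m$, where there are only $\binom mN=m^{o(N)}$ sets altogether.
Applied to single blocks, it also shows that whp, $\|\Pi_Vx\|^2\lesssim N\log m$ for all $\mathcal{A}$.

For $N\leq m/\log^7m$, fix an orthonormal basis of $V$, and round $\Pi_Vx$ to the nearest point $z$ of the lattice it generates.
Since $\Pi_V$ is convolution with a vector of squared norm $\dim V/m$, \eqref{eq.rip} gives
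\[
\|z\|^2\lesssim N\log m,\qquad\|z1_I\|^2\lesssim KND\quad\text{whenever }|I|\leq m/\log^5m.
\]
By volume, only $m^{o(N)}$ lattice points have these properties.
For each of them, let $z''$ consist of its $\lfloor m/\log^5m\rfloor$ largest entries, and let $z'$ be the rest.
Then $\|z'\|_\infty\to0$ and $\|z''\|^2=o(N\log m)$.
By~\eqref{eq.sharp} and a union bound, whp all such points, for all $N$, $\nu$ and $\mathcal{A}$, satisfy
\[
\langle x,z\rangle-\tfrac12\|z\|^2\leq(\nu+O(\eta N))\log m.
\]
For the rounding of $\Pi_Vx$, the left side is at least $\frac12\|\Pi_Vx\|^2-\dim V$.
As $\eta$ is arbitrary, (c) follows.
\end{proof}

In the other direction, each loud frequency supplies a good clustering.

\begin{lemma}\label{lem.build}
Suppose $f\geq1-\delta>0$ on a closed interval $\Theta\subset(0,\pi)$ of positive length.
If $w=o(m)$, then whp there are a partition $C$ and sinusoids $\tilde\mu_i$ with frequencies in $\Theta$ such that
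\[
\Gamma(C)-\sum_i|C_i|\|\mu_i-\tilde\mu_i\|^2\geq(1-\delta-o(1))\,\frac{2\tau_k}{\pi^2}\,w\log m.
\]
For $k\leq3$, this holds without assuming $w=o(m)$ if the right side is multiplied by $1-\frac{w}{3n}$.
\end{lemma}

\begin{proof}
Fix an interval $I\subseteq[n]$ with $|I|\geq w$.
We claim that whp, some $\theta\in\Theta$ satisfies
\begin{equation}\label{eq.peak}
\sum_{s\in I}\sum_{t\in[w]}x(s+t)\cos\theta(s+t)\geq S_0:=w\sqrt{(1-\delta-o(1))(|I|-w/3)\log m}.
\end{equation}
By Lemma~\ref{lem.sieve} and~\eqref{eq.M}, we may assume $x$ is simple.
The left side is $\|E\|Z_\theta$, where
\[
E:=1_I*1_{[w]},\qquad\|E\|^2=w^2|I|-\tfrac13(w^3-w),\qquad Z_\theta:=\frac1{\|E\|}\sum_rx(r)E(r)\cos\theta r.
\]
Restrict $\theta$ to a grid of spacing $m^{\eta-1}$.
Summation by parts gives $\E Z_\theta Z_{\theta'}=\frac12f(\theta)1_{\theta=\theta'}+o(1)$ uniformly.
By Slepian's inequality, Gaussians with such covariances have maximum at least $((1-\eta)(1-\delta)-o(1))^{1/2}\sqrt{\log m}$ whp.

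We transfer this to $Z$ by Lindeberg replacement, as in~\cite{Cha,SV}.
Delete $L$ terms after each run of $\lfloor m^{1/10}\rfloor$ terms.
By~\eqref{eq.subg}, this changes the covariances, and whp the maximum, by $o(1)$.
What remains is a sum of at most $m$ independent vectors with entries of size at most $m^{-2/5+o(1)}$.
The function $(\log m)^{-1}\log\sum_\theta m^{Z_\theta}$ is within $O(1)$ of the maximum, and its third partial derivatives have absolute sum $O(\log^2m)$.
After composing with a smooth step function, the total replacement error is at most $m^{1-6/5+o(1)}$.
This proves~\eqref{eq.peak}.

Given $p\in(0,1)$ and a phase $\psi$, define
\[
C_\psi:=\{s\in I:\theta s-\psi\in[-\pi p,\pi p)\bmod2\pi\},\qquad
\tilde\mu_\psi(t):=\frac{2S_0\sin\pi p}{\pi p|I|w}\cos(\theta t+\psi).
\]
The average of $1_{C_\psi}(s)\cos(\theta t+\psi)$ over $\psi$ is $\frac{\sin\pi p}{\pi}\cos\theta(s+t)$ for $s\in I$.
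Therefore
\[
\avg_\psi\sum_{s\in C_\psi}\big(2\langle x_s,\tilde\mu_\psi\rangle-\|\tilde\mu_\psi\|^2\big)
\geq(1-\delta-o(1))\Big(1-\frac{w}{3|I|}\Big)\frac{W(p)}{p}\cdot\frac{2w\log m}{\pi^2}.
\]
The left side in the lemma equals $\sum_i\sum_{s\in C_i}(2\langle x_s,\tilde\mu_i\rangle-\|\tilde\mu_i\|^2)$.
For $k\leq3$, take $I=[n]$, $p=1/k$, and the phases $\psi+2\pi i/k$ for the best $\psi$.

For $k>3$, reserve $k-3$ intervals of length $\lceil\sqrt{wm}\rceil$ at the end of $[n]$, and build three clusters as above on the rest.
In each reserved interval, build one cluster with its own $\theta$ and with $W(p)/p=\rho$.
Assign each of the $o(m)$ leftover windows to the best of the first three sinusoids.
These three sum to zero, so each leftover window contributes at least $-\max_{i\leq3}\|\tilde\mu_i\|^2=-O(w\log m/m)$.
\end{proof}

\section{Loud frequencies have independent phases}

The indicator of $\{s:\cos\theta s>0\}$ has Fourier mass at $\theta,3\theta,5\theta,\ldots$.
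The higher harmonics are determined by $\theta$, so by Lemma~\ref{lem.noise}(c), they bring no additional energy.
We now sort the frequencies of an arbitrary partition into those that are predictable in this way and those whose phases behave independently.
The greedy selection is modeled on the proof of Chang's lemma~\cite{Chang}.

Given a partition, put $p_i:=|C_i|/n$ and $\gamma:=\Gamma(C)/(2w\log m)$, ignoring empty clusters.
Let $u_i:=1_{C_i}/\sqrt{|C_i|}$, unless this vector is sparse, in which case $u_i:=0$.
Write $u=(u_i)_i$.
Operators act on such tuples coordinatewise, and squared norms add.

Cut the positive frequencies into consecutive cells of length $R$, and call every $K$th cell a gap.
Choose the offset so that the gaps carry at most $k/K$ of $\|u\|^2$.
Let $B_1,B_2,\ldots$ be the blocks between consecutive gaps, and put
\[
\Pi_j:=\Pi_{B_j},\qquad b_j:=\frac{\|\Pi_jx\|^2}{\log m},\qquad g_{ij}:=(\Pi_jx)\star u_i.
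\]
Whp, uniformly over partitions,
\begin{equation}\label{eq.decomp}
\Big\|\sqrt{|C_i|}\,\mu_i-2\Re\sum_jg_{ij}\Big\|_{[w]}^2=o(w\log m).
\end{equation}
Indeed, Lemma~\ref{lem.noise}(b) handles sparse clusters, and Lemmas~\ref{lem.sieve} and~\ref{lem.noise}(a) handle the gaps.
The other missing frequencies lie within $2D$ of $0$ or $m/2$, where $x$ has expected energy $O(D)=o(\log m)$.
Lemmas~\ref{lem.sieve} and~\ref{lem.noise}(a) also give
\begin{equation}\label{eq.orth}
\Big\|2\Re\sum_jg_j\Big\|_{[w]}^2\leq2\sum_j\|g_j\|_{[w]}^2+o(w\log m)
\end{equation}
whenever $g_j$ has spectrum in $B_j$ and $\|g_j\|_\infty\leq2\|\Pi_jx\|\|\Pi_ju_i\|$.

We compare the partition with an idealized one.
For a set $F$ of block indices, let $S$ be uniform on $[n]$ and let $\xi_j$, $j\in F$, be uniform on the complex unit circle, all independent.
A \textit{model} consists of functions $\varphi_i(s,\xi)\geq0$ with $\sum_i\varphi_i=1$ and $\E\varphi_i(S,\xi)=p_i$.
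We associate with it
\[
c_{ij}(s):=\E_\xi[\varphi_i(s,\xi)\overline{\xi_j}],\qquad v_{ij}:=c_{ij}/\sqrt{|C_i|},\qquad v_j:=(v_{ij})_i,
\]
extended by zero off $[n]$.
Bessel's inequality gives $\sum_j\|v_j\|^2\leq k$.

\begin{lemma}\label{lem.transfer}
Whp, the following holds uniformly over partitions and over linear contractions $T_j$ with $T_j=T_j\Pi_j$, even if some $u_i$ are replaced by $0$.
Put $q_j:=\|T_ju\|^2$.
There are a set $F$ and a model such that
\begin{itemize}
\item[(a)] $\sum_jb_j\kappa(q_j)\leq\sum_{j\in F}\kappa(q_j)+o(1)$ for every nondecreasing $\kappa$ with $0\leq\kappa(q)\leq q$, and
\item[(b)] $\sum_{j\in F}q_j+\sum_{j\in F}\|T_j(u-v_j)\|^2=\sum_{j\in F}\|T_jv_j\|^2+o(1)$.
\end{itemize}
\end{lemma}

\begin{proof}
Number the blocks so that $q_1\geq q_2\geq\cdots$.
Each $y=T_j^*T_ju_i$ has spectrum in $B_j$.
Round it to a vector $y_{ij}$ with spectrum in $B_j$, such that $\|y_{ij}\|\leq2\|y\|$ and $\|y_{ij}-y\|\leq\|y\|/K+1/m$.
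A deterministic list of $(CK)^{2D}\log m=m^{o(1)}$ vectors per block suffices for this.
With $y_j:=(y_{ij})_i$,
\begin{equation}\label{eq.round}
\sum_j\|y_j\|^2\leq4k,\qquad\sum_j\|y_j-T_j^*T_ju\|^2=o(1).
\end{equation}

\textit{Selecting $F$.}
Put $Q:=\exp\sqrt{\log m}$, and fix a $1/Q$-net $\Lambda$ of the ball of radius $Q$ in $\mathbb{C}^k$, with $|\Lambda|=Q^{O(1)}$.
Let $h_j$ be the first frequency of $B_j$.
Having decided on all earlier indices, define for each $\lambda\in\Lambda$
\[
U_j(s):=1_{[n]}(s)\exp\Big(\ii\Re\sum_{j'\in F,\ j'<j}\sqrt m\,\lambda\cdot y_{j'}(s)\Big),\qquad
U_j^\sharp(h):=\sum_{h'\in\mathbb{Z}_m}\frac{|\hat U_j(h+h')|}{1+|h'|},
\]
where $\lambda\cdot y=\sum_i\lambda_iy_i$ and $|h'|$ is the distance to $0$.
Put $j$ in $F$ precisely when
\begin{equation}\label{eq.test}
U_j^\sharp(lh_j)\leq Q^{-13}/\sqrt j\qquad\text{for all }\lambda\in\Lambda\text{ and all integers }0<|l|\leq Q^5.
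\end{equation}

\textit{Rejected blocks are predictable.}
Suppose $\nu$ of the first $N$ indices are accepted.
The ordered list of accepted pairs $(B_j,y_j)$ has at most $m^{\nu+o(N)}$ possible values.
Fix this list and $\lambda$, and let $U^{(0)},\ldots,U^{(\nu)}$ be the functions obtained from its initial segments.
Each $U_j$ with $j\leq N$ is one of these.
Since distinct blocks are orthogonal,
\[
\sum_h|\hat U^{(b)}(h)-\hat U^{(a)}(h)|^2\leq Q^2\sum\|y_j\|^2,
\]
where the last sum runs over positions $a+1,\ldots,b$ in the list.
Splitting initial segments into dyadic intervals, as in the Rademacher--Menshov theorem, gives $\sum_h\max_b|\hat U^{(b)}(h)|^2\lesssim Q^2\log^2m$.
Young's inequality then gives
\[
\sum_h\max_b\,(U^{(b)})^\sharp(h)^2\lesssim Q^2\log^4m.
\]
So the maximum of $(U^{(b)})^\sharp(h)$ exceeds $Q^{-13}/\sqrt N$ for at most $NQ^{O(1)}$ values of $h$.
The map $h\mapsto lh$ is at most $|l|$-to-one.
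Hence the rejected $h_j$ with $j\leq N$ lie in a set of size $NQ^{O(1)}$ determined by the accepted list.
This set has $m^{o(N)}$ subsets of size at most $N$.

It follows that $\{B_1,\ldots,B_N\}$ belongs to a deterministic family of size $m^{\nu+o(N)}$.
By Lemma~\ref{lem.noise}(c),
\[
\sum_{j\leq N}b_j\leq|F\cap\{1,\ldots,N\}|+o(N)\qquad\text{for all }N.
\]
Summation by parts proves (a), since $\sum_jq_j\leq k$.

\textit{Accepted blocks have independent phases.}
Put $Z(s,\xi):=\sqrt m\sum_{j\in F}\xi_jy_j(s)\in\mathbb{C}^k$.
We compare the laws of $Z(S,1)$ and $Z(S,\xi)$.
Fix $\lambda\in\Lambda$ and write $\sqrt m\,\lambda\cdot y_j=e_{h_j}A_j$.
In the norm
\[
\|A\|_\diamond:=\|A\|_\infty+m\max_s|A(s+1)-A(s)|,
\]
we have $\|A_j\|_\diamond\leq Q^2\|y_j\|$ for large $m$, because $A_j$ has spectrum in $[D]$.
For $A\in\mathbb{C}$, expand
\[
\exp(\ii\Re(e^{\ii\psi}A))=\sum_lE_l(A)e^{\ii l\psi}.
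\]
Here $E_0(A)=J_0(|A|)$ is the Bessel function, whose gradient has size at most $|A|$.
For $l\neq0$, the function $E_l$ is $1$-Lipschitz and vanishes at $0$.
Subtracting the linear term and differentiating twice in $\psi$ gives $|E_l(A)|\leq2|A|^2/l^2$ for $|l|\geq2$.

Replace the phases one at a time.
The two characteristic functions at $\lambda$ differ by
\[
\frac1n\sum_{j\in F}\sum_{l\neq0}\sum_sU_j(s)\Psi_j(s)E_l(A_j(s))e_{lh_j}(s),
\qquad\Psi_j:=\prod_{j'\in F,\ j'>j}J_0(|A_{j'}|).
\]
We have $\|\Psi_j\|_\diamond\lesssim Q^4$, and so $\|\Psi_jE_l(A_j)\|_\diamond\lesssim Q^6\|y_j\|$.
Every function $A$ satisfies $|\hat A(h)|\lesssim\|A\|_\diamond/(1+|h|)$.
Use~\eqref{eq.test} for $|l|\leq Q^5$ and the decay of $E_l$ for larger $|l|$.
The difference is then at most a constant times
\[
\sum_j\Big(\frac{\|y_j\|}{Q^2\sqrt j}+\frac{\|y_j\|^2}{Q}\Big)\lesssim\frac1Q.
\]
Both vectors have bounded second moments, so this bound extends from $\Lambda$ to the whole ball.

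Given a $1$-Lipschitz test function vanishing at $0$, cut it off at radius $T\leq Q$.
Then convolve it with a probability density that has first moment $O(1/T)$ and Fourier support in the ball of radius $T$.
Both expectations change by $O(1/T)$, and the new Fourier transform has $L^1$ norm $O(T^{4k+1})$.
Taking $T=Q^{1/(4k+2)}$ shows that the two laws are at Wasserstein-$1$ distance $O(1/T)$.

We may thus couple a uniform $S'\in[n]$ with $(S,\xi)$ so that $\E|Z(S',1)-Z(S,\xi)|\lesssim1/T$.
Define the model by $\varphi_i(s,\xi):=\mathbb{P}\{S'\in C_i\mid S=s,\xi\}$.
If $u_i\neq0$, then $|C_i|>m/\log^5m$, and
\[
\sum_{j\in F}\langle y_{ij},u_i-v_{ij}\rangle
=\frac{n}{\sqrt{m|C_i|}}\,\E\big[1_{C_i}(S')\big(Z_i(S',1)-Z_i(S,\xi)\big)\big]=o(1).
\]
If $u_i=0$, the left side vanishes.
By~\eqref{eq.round}, $\sum_{j\in F}\langle T_ju,T_j(u-v_j)\rangle=o(1)$, which gives (b).
\end{proof}

\section{Three clusters take almost every window}

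In Lemma~\ref{lem.build}, a cluster that occupies a fraction $p$ of each period earns $W(p)/p$.
The best fraction is $p_*=0.371\ldots$, but arcs of this length do not tile the circle.
Three clusters can settle for $p=1/3$, and the others can use $p_*$ during short stretches of time.
This section shows that no model does better.
(The three arcs recall the propeller of Khot and Naor~\cite{KN}, though our inequality is elementary.)

Given a model, put
\[
P_i(s,\xi):=\avg_\psi\varphi_i(s,e^{\ii\psi}\xi),\qquad Y_i(s,\xi):=\pi\Big|\sum_jc_{ij}(s)\xi_j\Big|.
\]
Among functions from the circle to $[0,1]$ with mean $p$, an arc has the largest correlation with a cosine, namely $\sin(\pi p)/\pi$.
Hence $\E_\xi Y_i^2=\pi^2\E_\xi[\varphi_i\Re\sum_jc_{ij}\xi_j]\leq\E_\xi[Y_i\sin\pi P_i]$.
Completing the square gives, for every $s$,
\begin{equation}\label{eq.star}
\pi^2\sum_j|c_{ij}(s)|^2\leq\E_\xi\big[W(P_i)-(Y_i-\sin\pi P_i)^2\big].
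\end{equation}
Note that $P=(P_i(S,\xi))_i$ is a random probability vector with mean $(p_i)_i$.
The next two lemmas deal with the two terms on the right.

\begin{lemma}\label{lem.three}
Let $P$ be a random probability vector in $\mathbb{R}^k$ with $p_i:=\E P_i>0$, and put $G(P):=\sum_i\E W(P_i)/p_i$.
Let $\mathcal{T}$ be the set of probability vectors with $k'$ entries equal to $1/k'$.
Then
\[
\tau_k-G(P)\gtrsim\E\dist(P,\mathcal{T})^2.
\]
If $G(P)\to\tau_k$, then after relabeling, $P_i\to1/k'$ in $L^2$ for $i\leq k'$, and $\E W(P_i)/p_i\to\rho$ for $i>k'$.
\end{lemma}

\begin{proof}
For $k=2$, we have $G=\E W(P_1)/(p_1p_2)$ and $W(P_1)=W(P_2)$.
If some $p_i<0.4$, then $G\leq\rho/0.6<3.8$.
Otherwise, $\sin\pi p\leq4p(1-p)$ gives
\[
4p_1p_2-\E W(P_1)\geq4\,\E\big[(P_1-p_1)^2+P_1P_2(1-\sin\pi P_1)\big]\gtrsim\E(P_1-\tfrac12)^2.
\]

Now let $k\geq3$, and put $H(p):=W(p)/p$.
We have $H''<0$ on $(0,\frac12]$, since $p^3H''$ vanishes at $0$ and has derivative $p^2W'''$.
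Also $H(\frac14)=H(\frac12)=2$, and $H\leq2$ outside $(\frac14,\frac12)$.
The maximizer $p_*$ lies in $(\frac13,\frac12)$.
Put
\[
\delta_0:=\rho-\tfrac94\in(0,0.03),\qquad\ell_i:=\rho-\frac{\E W(P_i)}{p_i}\geq0,\qquad\Delta:=\tfrac94-\sum_iW(P_i).
\]
Then $\tau_k-G=\sum_i\ell_i-3\delta_0$, so we may assume $\sum_i\ell_i\leq0.2$.

The function $(1-2p)(\rho-H(p))$ is convex on $[\frac14,p_*]$, as a product of nonnegative decreasing convex functions, and it vanishes at $p_*$.
On all of $[\frac14,\frac12]$, it therefore dominates both $0$ and its tangent at $\frac13$, which is
\[
L(p):=\tfrac13\delta_0-\beta(p-\tfrac13),\qquad\beta:=2\delta_0+\tfrac{\sqrt3}{2}\pi-\tfrac94\in(0,0.54).
\]
Call an entry \textit{large} if it exceeds $\frac14$.
Since $\rho-\ell_i>2$, each $P_i$ is large with positive probability.
Let $\bar p\geq p_i$ be its conditional mean on that event.
Let $\overline W$ equal $W$ on $[\frac14,\frac12]$ and $1$ on $[\frac12,1]$.
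This function is concave, so by Jensen's inequality, $\rho-\ell_i$ is at most a convex combination of $\overline W(\bar p)/\bar p$ and $2$.
It follows that $\bar p<\frac12$ and $\ell_i\geq\rho-H(\bar p)$.
Thus
\[
(1-2p_i)\ell_i\geq\max\{0,L(\bar p)\}\geq\E[L(P_i);\,P_i\text{ large}].
\]
Adding these and using $\sum_ip_i\ell_i=\delta_0+\E\Delta$ gives
\[
\tau_k-G\geq\E[2\Delta-\Xi],\qquad\Xi:=\tfrac13(3-\nu)\delta_0+\beta(t-\tfrac\nu3),
\]
where $\nu\leq3$ is the number of large entries and $t$ is their sum.
It suffices to check that $\Xi\leq\frac32\Delta$ and $\Delta\gtrsim\dist(P,\mathcal{T})^2$ pointwise.
The entries that are not large contribute at most $2(1-t)$ to $\sum_iW(P_i)$.
\begin{itemize}
\item If $\nu=3$, then $\Xi\leq0$.
On $[\frac14,\frac12]$, we have $W(p)\leq\frac34+\frac{\sqrt3}2\pi(p-\frac13)-c(p-\frac13)^2$ for some $c>0$.
Hence $\Delta\geq0.7(1-t)+c\sum_{\text{large}}(P_i-\frac13)^2$.
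\item If $\nu=2$, the large entries contribute at most $1-\cos\pi t$.
For $t\leq\frac34$, this gives $\Delta\geq2t-\frac34+\cos\pi t\geq\frac34-\frac1{\sqrt2}>0.04$, while $\Xi\leq0.055$.
For $t>\frac34$, the other entries contribute at most $W(1-t)$, by convexity on $[0,\frac14]$.
Then $\Delta\geq(\cos\pi t+\frac12)^2\geq(0.2+t-\frac34)^2\geq0.04+0.4(t-\frac34)$, while $\Xi\leq0.055+0.54(t-\frac34)$.
\item If $\nu\leq1$, then $\Delta\geq\frac14+2t-W(t)\geq0.11+2(t-\frac12)_+$, while $\Xi\leq0.11+0.54(t-\frac12)_+$.
\end{itemize}

Finally, suppose $G\to\tau_k$, and pass to a subsequence along which $P$ converges in law.
The limit is supported on $\mathcal{T}$.
So at least three $p_i$ have positive limits, and $\ell_i\to\delta_0$ for each of them.
Since $\sum_i\ell_i\to3\delta_0$, there are exactly three, and the other $\ell_i$ tend to $0$.
\end{proof}

\begin{lemma}\label{lem.circle}
For a finite complex sequence $a$, put $Y:=|\sum_ja_j\xi_j|$.
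If $\E\dist(Y,\{0,1\})^2=o(\|a\|^2)$ along a sequence of nonzero $a$, then $\|a\|\to1$ and $\|a\|_\infty\to1$.
Consequently, for every $\eta>0$ and every $a$,
\[
\sum_{j:|a_j|\leq1/2}|a_j|^2\leq\eta\|a\|^2+C_\eta\,\E\dist(Y,\{0,1\})^2.
\]
\end{lemma}

\begin{proof}
We have $\E Y^2=\|a\|^2$, $\E Y^4=2\|a\|^4-\sum_j|a_j|^4$, and $\E Y^6\lesssim\|a\|^6$.
If $\|a\|$ tended to $0$ or $\infty$, these would give $\E\dist(Y,\{0,1\})^2\sim\|a\|^2$.
So along a subsequence, $\|a\|^2\to p>0$ and $Y$ tends in law to a Bernoulli variable with mean $p$.
By rotation invariance,
\[
\prod_jJ_0(t|a_j|)=\E J_0(tY)\to1-p+pJ_0(t).
\]
Since $|J_0(t)|\leq(1+ct^2)^{-1/4}$ for some $c>0$, the left side has size at most $(1+ct^2\|a\|^2)^{-1/4}$.
Letting $t\to\infty$ gives $p=1$.
Then $\E Y^4\to1$, so $\sum_j|a_j|^4\to1$ and $\|a\|_\infty\to1$.
The inequality follows by contradiction.
\end{proof}

We also need to measure how much a function resembles its translates.
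For $a$ supported on $[n]$, write $a^t:=a(\cdot-t)$, and define
\[
\sigma(a)^2:=\max_{\|z\|=1}\avg_{t\in[w]}|\langle z,a^t\rangle|^2,\qquad
V(a):=\frac12\avg_{t,t'\in[w]}\|a^t-a^{t'}\|^2.
\]
Then $\sigma$ is a norm with $\sigma(a)\leq\|a\|$.
If $a\geq0$, the Frobenius norm of the Gram matrix gives $\sigma(a)^4\leq\avg\langle a^t,a^{t'}\rangle^2\leq\|a\|^2(\|a\|^2-V(a))$, and so
\begin{equation}\label{eq.V}
\sigma(a)^2\leq\|a\|^2-\tfrac12V(a).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm.all}]
Consider any sequence of near-optimal partitions, for outcomes in the high-probability events above.
Lemma~\ref{lem.build} with $\delta\to0$ gives $\gamma\geq\tau_k/\pi^2-o(1)$.
Conversely, combine \eqref{eq.decomp}, \eqref{eq.orth}, Lemma~\ref{lem.transfer} with $T_j=\Pi_j$, and \eqref{eq.star}:
\begin{equation}\label{eq.first}
\gamma\leq\sum_jb_j\|\Pi_ju\|^2+o(1)\leq\sum_{j\in F}\|v_j\|^2+o(1)\leq G(P)/\pi^2+o(1).
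\end{equation}
Zeroing all but one $u_i$ shows in the same way that each cluster contributes at most $\rho/\pi^2+o(1)$ to $\gamma$.
Since $\tau_k>(k-1)\rho$, it follows that
\begin{equation}\label{eq.each}
|C_i|\|\mu_i\|^2\gtrsim w\log m\qquad\text{for every }i.
\end{equation}
In particular, no cluster is empty, and Lemma~\ref{lem.three} gives (a) and (b).

For (c), apply Lemma~\ref{lem.transfer} again with
\[
T_jy:=\big(w^{-1/2}\langle y,z_j(\cdot+t)\rangle\big)_{t\in[w]},\qquad z_j:=\Pi_jx/\|\Pi_jx\|,
\]
taking $z_j=0$ if $\Pi_jx=0$.
Then $\|g_{ij}\|_{[w]}^2=b_j\|T_ju_i\|^2\,w\log m$.
For the resulting model, put $a_j(s):=(\sum_i|v_{ij}(s)|^2)^{1/2}$.
Minkowski's inequality gives $\|T_jv_j\|\leq\sigma(a_j)$.
So, up to additive errors $o(1)$,
\begin{equation}\label{eq.chain}
\gamma\leq\sum_jb_jq_j\leq\sum_{j\in F}q_j\leq\sum_{j\in F}\|T_jv_j\|^2\leq\sum_{j\in F}\sigma(a_j)^2\leq\sum_{j\in F}\|a_j\|^2\leq\frac{G(P)}{\pi^2}\leq\frac{\tau_k}{\pi^2}.
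\end{equation}
Every step must be asymptotically tight.
In particular,
\begin{equation}\label{eq.tight}
\sum_{j\in F}\|T_j(u-v_j)\|^2=o(1),\qquad\E(Y_i-\sin\pi P_i)^2=o(p_i).
\end{equation}

Relabel as in Lemma~\ref{lem.three}, and let $r_i$ be $\sin(\pi/k')$ for $i\leq k'$ and $\sin\pi p_*$ otherwise.
Since $\dist(\sin\pi p,\{0,\sin\pi p_*\})^2\lesssim\rho p-W(p)$, that lemma and \eqref{eq.tight} give $\E\dist(Y_i,\{0,r_i\})^2=o(p_i)$.
Apply Lemma~\ref{lem.circle} to $(\pi c_{ij}(s)/r_i)_j$, divide by $np_i$, and sum over $s$ and $i$.
If $na_j(s)^2\leq\frac1{64}$, then $\pi|c_{ij}(s)|/r_i\leq\frac12$ for all $i$.
Therefore
\begin{equation}\label{eq.level}
\sum_{j\in F}\sum_sa_j(s)^2\,1\{na_j(s)^2\leq\tfrac1{64}\}=o(1).
\end{equation}

Suppose $a\geq0$ is supported on at most $Aw$ points, with $A$ fixed.
Its Fourier transform on $\mathbb{R}/\mathbb{Z}$ has squared modulus at most $Aw\|a\|^2$, so at least half its energy lies where $|\theta|\geq1/(4Aw)$.
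There, the multiplier $1-|\frac{\sin\pi w\theta}{w\sin\pi\theta}|^2$ of $V$ is bounded below.
By~\eqref{eq.V}, $\sigma(a)\leq(1-c_A)\|a\|$ for some $c_A>0$.

Put $\alpha:=w/n$ and $F_A:=\{j\in F:\|a_j\|^2\leq A\alpha\}$.
For $j\in F_A$, we have $na_j(s)^2>\frac1{64}$ at no more than $64Aw$ points.
By~\eqref{eq.level} and the triangle inequality,
\[
\Big(\sum_{j\in F_A}\sigma(a_j)^2\Big)^{1/2}\leq(1-c_{64A})\Big(\sum_{j\in F_A}\|a_j\|^2\Big)^{1/2}+o(1).
\]
Tightness in~\eqref{eq.chain} forces $\sum_{j\in F_A}\|a_j\|^2=o(1)$.
This holds for each fixed $A$, and hence for some $A\to\infty$.
Since $|F\setminus F_A|\leq k/(A\alpha)$, \eqref{eq.tight} and Lemma~\ref{lem.transfer}(a) give
\[
\sum_jb_j\min\{q_j,\sqrt A\,\alpha\}\leq\sum_{j\in F}\min\{q_j,\sqrt A\,\alpha\}+o(1)=o(1).
\]
By~\eqref{eq.orth}, we may drop from~\eqref{eq.decomp} all blocks with $q_j\leq\sqrt A\,\alpha$.
At most $k/(\sqrt A\,\alpha)=o(m/w)$ blocks remain.

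It remains to replace each block by one frequency.
The Fourier coefficients of $g_j:=(g_{ij})_i$ are vectors whose norms sum to at most $M_j:=\|\Pi_jx\|\|\Pi_ju\|$.
Expanding one factor in $\|g_j\|_{[w]}^2$, we find $h\in B_j$ for which $\zeta:=\avg_{t\in[w]}g_j(t)\overline{e_h(t)}$ satisfies $\|g_j\|_{[w]}^2\leq wM_j|\zeta|$.
Then
\begin{equation}\label{eq.single}
\|g_j-\zeta e_h\|_{[w]}^2=\|g_j\|_{[w]}^2-w|\zeta|^2\leq wM_j^2-\|g_j\|_{[w]}^2=b_j(\|\Pi_ju\|^2-q_j)\,w\log m.
\end{equation}
These errors sum to $o(w\log m)$ by \eqref{eq.first} and~\eqref{eq.chain}.
Now \eqref{eq.orth} and~\eqref{eq.each} give (c).
\end{proof}

\section{Changing frequency does not pay}

A model could use one frequency on the first half of the timeseries and another on the second half.
To first order, this is as good as using one frequency throughout.
The difference is a loss of order $w/n$ at the switch.
To detect it, we must account exactly for the losses at the two ends of the timeseries, which have the same order.

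\begin{lemma}\label{lem.edge}
There is a weight $0\leq\omega_0\leq1$, with $\omega_0(s)=1$ for $s\geq w$ and $\sum_{s\geq0}(1-\omega_0(s))=\frac{w^2-1}{6w}$, such that $\sigma(a)^2\leq\sum_s\omega_0(s)a(s)^2$ for every real $a$ supported on $[n]$.
\end{lemma}

\begin{proof}
Put $z_0(r):=\min\{1,(r+1)/w\}$ and $\omega_0(s):=\avg_{t\in[w]}z_0(s+t)$.
By Cauchy--Schwarz,
\[
|\langle z,a^t\rangle|^2\leq\Big(\sum_sa(s)^2z_0(s+t)\Big)\Big(\sum_{r\geq t}\frac{|z(r)|^2}{z_0(r)}\Big).
\]
The first factor increases with $t$ and has average $\sum_s\omega_0a^2$.
The second decreases and has average $\|z\|^2$.
Chebyshev's sum inequality gives the bound.
Finally, $\sum_s(1-\omega_0)=\sum_rz_0(1-z_0)=\frac{w^2-1}{6w}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.one}]
Write $\tau=\tau_k=k^2W(1/k)$ and $\alpha=w/n$.
For each fixed limit of $w/m$, the error terms in Sections~3 and~4 tend to $0$, and $\delta$ in Lemma~\ref{lem.build} may be taken arbitrarily small.
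So if the theorem fails, there is a sequence of counterexamples along which $\alpha\to0$, $K\to\infty$, and all of those errors are $o(\alpha)$.
Since $\E\|x\star1_{[n]}\|_{[w]}^2\leq nw$, we can also arrange that
\begin{equation}\label{eq.mean}
\Big\|\sum_i|C_i|\mu_i\Big\|^2=o(nw\log m).
\end{equation}
The proof of Theorem~\ref{thm.all} applies to this sequence, and we use its second model.
Then $P_i\to1/k$ in $L^2$, and
\begin{equation}\label{eq.lower}
\pi^2\sum_{j\in F}\sigma(a_j)^2\geq\tau(1-\alpha/3)-o(\alpha).
\end{equation}

\textit{The ends use up the allowed loss.}
Put $n':=\lceil\alpha^{1/3}n\rceil$.
Choose nonnegative $O(1/n')$-Lipschitz functions $\chi_1,\chi_2,\chi_3$ on $[n]$ whose squares sum to $1$.
We take $\chi_1=1$ on the first $n'$ points, $\chi_3=1$ on the last $n'$ points, and $\chi_2=1$ on $\mathcal{M}:=[2n',n-2n')$.

Note that $w\sigma(a)^2$ is the maximum of $\|a*y\|^2$ over unit $y$ supported on $[w]$.
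As a quadratic form in $a$, this has kernel given by the autocorrelation of $y$, which has range less than $w$ and $\ell^1$ norm at most $w$.
For $|s-s'|<w$, we have $1-\sum_l\chi_l(s)\chi_l(s')=O((w/n')^2)$.
Hence
\[
\sigma(a)^2\leq\sum_{l=1}^3\sigma(\chi_la)^2+O(\alpha^{4/3})\|a\|^2.
\]
Apply Lemma~\ref{lem.edge} at both ends and~\eqref{eq.V} in the middle.
With $\omega(s):=\omega_0(s)\omega_0(n-1-s)$,
\begin{equation}\label{eq.upper}
\sum_j\sigma(a_j)^2\leq\sum_s\omega(s)\sum_ja_j(s)^2-\frac12\sum_jV(\chi_2a_j)+o(\alpha).
\end{equation}
Let $\mathcal{B}$ be the event $w\leq S<n-w$, on which $\omega(S)=1$.
Its complement has probability $2\alpha$.
Put $G_i:=\E[W(P_i);\mathcal{B}]/\E[P_i;\mathcal{B}]$ and $G_{\mathcal{B}}:=\sum_iG_i$.
Since $G_i\to\tau/k$ and $p_i\to1/k$,
\begin{align*}
\sum_i\frac{\E[\omega W(P_i)]}{p_i}
&=G_{\mathcal{B}}+\sum_i\frac{\E[\omega W(P_i)-G_iP_i;\mathcal{B}^c]}{p_i}\\
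&=G_{\mathcal{B}}+\E\Big[k\omega\sum_iW(P_i)-\tau;\,\mathcal{B}^c\Big]+o(\alpha)
\leq G_{\mathcal{B}}-\frac{\tau\alpha}{3}+o(\alpha).
\end{align*}
The last step uses $\E(1-\omega)=\alpha/3+o(\alpha)$ and $k\sum_iW(P_i)\leq\tau$.
(For $k=3$, the latter is the inequality $\Delta\geq0$ from Lemma~\ref{lem.three}.)
Combining this with \eqref{eq.star}, \eqref{eq.lower} and~\eqref{eq.upper} gives
\begin{equation}\label{eq.stable}
(\tau-G_{\mathcal{B}})+\sum_i\E[(Y_i-\sin\pi P_i)^2;\mathcal{B}]+\frac{\pi^2}{2}\sum_jV(\chi_2a_j)\leq o(\alpha).
\end{equation}

\textit{The model uses one block.}
Apply Lemma~\ref{lem.three} to $P$ conditioned on $\mathcal{B}$, and put $r:=\sin(\pi/k)$.
By~\eqref{eq.stable}, all but $o(w)$ times $s\in\mathcal{M}$ are \textit{good}, meaning that
\[
\E_\xi\big[(P_i-1/k)^2+(Y_i-r)^2\big]=o(1)\qquad\text{for every }i,
\]
uniformly in $s$.
At a good time, Lemma~\ref{lem.circle} gives for each $i$ an index $j$ with $|c_{ij}(s)|=r/\pi+o(1)$, the other coefficients having $\ell^2$ norm $o(1)$.
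Thus $\varphi_i(s,\cdot)$ has mean $1/k+o(1)$ and nearly maximal correlation with a cosine in $\xi_j$.
It is therefore within $o(1)$ in $L^1$ of the indicator that $\xi_j$ lies in some arc of measure $1/k$.
Arcs in different coordinates would overlap with probability $1/k^2$, contradicting $\sum_i\varphi_i=1$.
So all $i$ share one index $j(s)$, and $(\sqrt n\,a_j(s))_j$ is within $o(1)$ of $\sqrt\tau/\pi$ times the $j(s)$th basis vector.

The last term of~\eqref{eq.stable} now shows that only $o(w^2)$ pairs of good times satisfy $|s-s'|\leq w/2$ and $j(s)\neq j(s')$.
Hence every interval of length $\lfloor w/2\rfloor$ in $\mathcal{M}$ has one index at all but $o(w)$ of its times.
Sliding the interval by one step cannot change this index, so it is a constant $j_0$.
It follows that $\|a_{j_0}\|^2\geq\tau/\pi^2-o(1)$.
By \eqref{eq.chain} and~\eqref{eq.tight},
\[
q_{j_0}=\tau/\pi^2+o(1),\qquad\sum_{j\in F\setminus\{j_0\}}q_j=o(1).
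\]

\textit{The centroids use one block.}
Each $u_i$ is real and has energy $|C_i|/m$ at frequency $0$, so $\sum_jq_j\leq\frac{k-1}{2}+o(1)$.
For both values of $k$, we have $\frac{k-1}2-\frac{\tau}{\pi^2}<\frac13<\frac\tau{\pi^2}$.
Thus eventually $q_j<\frac13$ for all $j\neq j_0$.
Put $\Sigma:=\sum_{j\neq j_0}b_jq_j$.
Tightness in~\eqref{eq.chain} and Lemma~\ref{lem.transfer}(a) with $\kappa(q)=\min\{q,\frac13\}$ give
\[
(1-b_{j_0})q_{j_0}-o(1)\leq\Sigma\leq\tfrac13(1-b_{j_0})+o(1).
\]
Since $\Sigma\geq0$, this forces $b_{j_0}\to1$ and $\Sigma\to0$.
By \eqref{eq.decomp}, \eqref{eq.orth} and~\eqref{eq.single}, there are $h\in B_{j_0}$ and $\zeta\in\mathbb{C}^k$ with
\[
\big\|\sqrt{|C_i|}\,\mu_i-2\Re(\zeta_ie_h)\big\|_{[w]}^2=o(w\log m),\qquad
|\zeta_i|^2=(\|T_{j_0}u_i\|^2+o(1))\log m.
\]
By \eqref{eq.star} and~\eqref{eq.tight}, each $\|T_{j_0}u_i\|^2$ is at most $\tau/(k\pi^2)+o(1)$.
Their sum is $q_{j_0}$, so each has this limit, which yields the stated amplitude.
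The frequency $\theta:=2\pi h/m$ satisfies $w\sin\theta\gtrsim K^2\to\infty$.
Therefore~\eqref{eq.mean} gives $\sum_i\zeta_i=o(\sqrt{\log m})$.
Two or three unit complex numbers that sum to zero are equally spaced, so the phases of the $\zeta_i$ are asymptotically equally spaced.
The conclusion thus holds far enough along our sequence of counterexamples, a contradiction.
\end{proof}

\section{The sine waves are meaningless, and they need large windows}

For white noise, Lemma~\ref{lem.build} produces a near-optimal clustering in any frequency band we like.
Cyclic permutations of the window cannot move one band to another, so they do not account for all of the meaninglessness discussed in~\cite{ALMZ}.
Part (a) below says this for every short-memory timeseries.
Part (b) shows that the conclusion of (a) can fail as soon as $w\ll m/\log m$.

\begin{theorem}\label{thm.many}
\leavevmode
\begin{itemize}
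\item[(a)] In the setting of Theorem~\ref{thm.all}, fix $N$ and $\eta>0$.
Whp, there are $N$ partitions with $\Gamma\geq(1-\eta)\Gamma^\star$ in which every centroid $\mu$ is within $\eta\|\mu\|$ of a single sinusoid.
Moreover, $|\langle\mu,\mu'\rangle|\leq\eta\|\mu\|\|\mu'\|$ whenever $\mu$ is a centroid of one partition and $\mu'$ is a cyclic permutation of a centroid of another.
\item[(b)] Let $x$ consist of iid uniform signs, let $k=2$, and suppose $1\ll w\ll m/\log m$.
Whp, every partition with $\Gamma\geq0.99\,\Gamma^\star$ has a centroid $\mu$ at distance more than $0.01\|\mu\|$ from every sinusoid.
\end{itemize}
\end{theorem}

\begin{proof}
For (a), take $\delta$ small, and apply Lemma~\ref{lem.build} to $N$ disjoint closed intervals in $(0,\pi)$ on which $f\geq1-\delta$.
By Theorem~\ref{thm.all}(a), each resulting partition satisfies
\[
\Gamma\geq(1-\delta-o(1))\Gamma^\star,\qquad\sum_i|C_i|\|\mu_i-\tilde\mu_i\|^2\leq(\delta+o(1))\Gamma^\star.
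\]
The argument for~\eqref{eq.each} applies when $\delta$ is small, so $\|\mu_i-\tilde\mu_i\|\lesssim\sqrt\delta\,\|\mu_i\|$.
A cyclic permutation of a sinusoid consists of two sinusoidal pieces of the same frequency.
Summing geometric series shows that its normalized inner product with a sinusoid from another interval is $O_\delta(1/w)$.

For (b), splitting the windows by their first entry shows that $\Gamma^\star\geq n$.
We claim that whp, every unit sinusoid $v$ and every $t\geq0$ satisfy
\begin{equation}\label{eq.clt}
\avg_{s\in[n]}\big(2t\langle x_s,v\rangle-t^2\big)_+\leq0.45.
\end{equation}
Since $v(r)+v(r+2h)=2\cos(\theta h)v(r+h)$, averaging over up to $w/4$ values of $h$ of a suitable sign gives $\|v\|_\infty\lesssim w^{-1/2}$.
So $\langle x_s,v\rangle$ tends in law to a standard Gaussian $Z$, uniformly in $v$, and it has fourth moment at most $3$.
Also, $\max_{t\geq0}\E(2tZ-t^2)_+=0.4049\ldots$.

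Let $F_v(x)^2$ be the supremum over $t\geq0$ of the left side of~\eqref{eq.clt}.
Equivalently,
\[
F_v(x)=\max_{\emptyset\neq C\subseteq[n]}\frac{(\sum_{s\in C}\langle x_s,v\rangle)_+}{\sqrt{n|C|}}.
\]
The windows are $w$-dependent and $w=o(n)$, so the law of large numbers applies for each $t$.
It applies uniformly in $t$, since $t\mapsto(2ty-t^2)_+$ is $2|y|$-Lipschitz on $t\geq0$ and is at most $4y^4/t^2$.
Thus $F_v^2\to0.4049\ldots$ in probability, uniformly in $v$.

The function $F_v$ is convex and $\sqrt{w/n}$-Lipschitz in $x$.
Talagrand's inequality~\cite{Tal} says that a convex $L$-Lipschitz function of uniform signs exceeds its median by $r$ with probability at most $Ce^{-cr^2/L^2}$.
Hence $F_v\leq0.65$ except with probability $Ce^{-cn/w}$.
Next, $F_v$ is $1$-Lipschitz in $v$ for the $\ell^1$ norm.
The recurrence above expresses $v$ through Chebyshev polynomials as a $w^{O(1)}$-Lipschitz function of $(v(0),v(1),\cos\theta)$.
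So unit sinusoids have a $0.01$-net of size $w^{O(1)}$ in this norm.
Since $n/w\gg\log m$ and $0.66^2<0.45$, a union bound proves~\eqref{eq.clt}.

If $\mu_i\neq0$ is within $0.01\|\mu_i\|$ of a sinusoid, then $\langle\mu_i,v\rangle\geq0.99\|\mu_i\|$ for some unit sinusoid $v$.
This gives $|C_i|\|\mu_i\|^2\leq nF_v^2/0.99^2<0.46n$.
If both centroids were this close to sinusoids, we would have $\Gamma<0.92n<0.99\,\Gamma^\star$.
\end{proof}

\section{Discussion}

We have shown that $k$-means manufactures sine waves from any short-memory timeseries once the windows are large enough, while remaining a small fraction of the whole.
Two gaps remain between these theorems and the observations of Keogh and Lin.

First, Theorem~\ref{thm.one} requires $k\leq3$ and a small fixed ratio $w/m$.
For larger $k$, we proved that the optimal centroids use few frequencies and that one frequency per centroid is asymptotically optimal.
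We did not prove that the exact optimum has one frequency per centroid.
In our construction, the small clusters cause losses of order $\sqrt{w/m}$, which hide the cost of a switch.
Is every optimal centroid close to a single sinusoid for every $k$?

Second, our results are asymptotic, and they concern unnormalized windows of stationary data.
They do not cover random walks or windows rescaled to unit variance, both of which appear in~\cite{KL}.
For $w\ll m/\log m$, Theorem~\ref{thm.many}(b) rules out a universal sine-wave theorem.
Which timeseries have sinusoidal centroids in that range, and what happens when $w\asymp m/\log m$?

\end{document}
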